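\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newenvironment{proof}{\noindent{\bf Proof:} \hspace*{1mm}}{
        \hspace*{\fill} $\Box$ \medskip}
\newenvironment{proofof}[1]{\noindent {\bf Proof of #1:}
        \hspace*{1mm}}{\hspace*{\fill} $\Box$ \medskip}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Lm}{\mathsf{L}}

\title{On Learning Finite-State Quantum Sources\\ Without Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
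Learning a $k$-state {\em quantum generator} from its output is as hard as
learning parities with noise. We show that every such generator with binary
outputs can be learned in quasi-polynomial time if the learner may skip
measurements and apply one fixed phase gate to the measured observable. The
learner has no quantum memory, and nothing is assumed about spectral gaps,
singular values or genericity. With restarts, it uses nonadaptive runs of
quasi-polynomial length, each containing at most $4\log_2k+1$ measurements. In
general $\log_2k$ measurements per run are necessary, and without the gate more
than $k/2$ are. A variant of the algorithm needs no restarts.
\end{abstract}

\section{Introduction}
Juba~\cite{juba} asked what can be learned about a small quantum system that is
measured over and over, taking as his model the {\em Quantum Generators} of
Wiesner and Crutchfield~\cite{wc08}. His answer matches the one for hidden Markov
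models: polynomially many samples determine the output distribution, but finding
it is as hard as learning noisy parities. His observer measures at every step and
does nothing else. An experimenter can often do a little more, such as leaving
the system alone for a while or shifting the relative phase of the two outcomes.
Neither ability helps with a hidden Markov model, where the first only discards
data and the second has no effect.

We show that for Quantum Generators with binary outputs these two abilities
suffice. In Section~\ref{reduction} we prove that the behavior of a $k$-state
generator in any $n$-step experiment is determined by its correlations of order
$O(\log k)$, with only a quasi-polynomial loss of precision. In
Section~\ref{learning} we use this to learn every generator in time
$2^{O(\log^3(nk/\varepsilon))}$, for constant failure probability, with or without
restarts. In Section~\ref{necessity} we show that the order $\log k$ is optimal,
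and that without the phase gate the order must be at least linear in $k$.

\section{Preliminaries}
We first fix the model of the source, and then the learner's access to it.
Throughout, $k\geq2$, $\log$ is to base two, and KL-divergence is in nats. We
write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A
{\em contraction} has operator norm at most one, and a {\em reflection} is a
Hermitian unitary. All implied constants are absolute.

\subsection{The Quantum Generator Model}

\begin{definition}[Quantum Generator~\cite{wc08,juba}]
A {\em $k$-state Quantum Generator} consists of a unit vector $\psi_0\in\bbC^k$, a
unitary $U$, and complementary orthogonal projections $M_0,M_1$. Under {\em
ordinary observation}, each step applies $U$ and then measures $\{M_0,M_1\}$, so
that $x\in\{0,1\}^n$ has probability $\|M_{x_n}U\cdots M_{x_1}U\psi_0\|^2$.
\end{definition}

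Put $Z=M_0-M_1$ and $Z_t=U^{1-t}ZU^{t-1}$, and let
$\rho=U\psi_0\psi_0^\dagger U^\dagger$ be the state just before the first
measurement. Ordinary observation amounts to measuring the reflections
$Z_1,Z_2,\ldots$ in turn, starting from $\rho$.

Our hypotheses will also predict what a far more powerful observer would see. An
{\em $n$-step experiment} uses an apparatus of any finite dimension, with initial
unit vector $e$ and unitaries $W_{t,\sigma}$. After the $t$th application of $U$
it applies $\sum_\sigma M_\sigma\otimes W_{t,\sigma}$. Regard $\sqrt\rho$ as a unit
vector in the space $\bbM$ of $k\times k$ matrices, with inner product
$\tr(X^\dagger Y)$, on which $Z_t$ acts by left multiplication. The final state of
the apparatus is then the reduced state of
\begin{equation}\label{experiment}
V_n\cdots V_1(\sqrt\rho\otimes e),\qquad
V_t=I\otimes\frac{W_{t,0}+W_{t,1}}2+Z_t\otimes\frac{W_{t,0}-W_{t,1}}2 .
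\end{equation}
Ordinary observation is the experiment that writes each outcome into a new qubit.
A {\em model} consists of a vector $\phi$ and Hermitian matrices $A_1,\ldots,A_n$.
Its prediction is obtained by putting $\phi$ and $A_t$ in place of $\sqrt\rho$ and
$Z_t$ in (\ref{experiment}).

\subsection{Models of learning distributions}
Like Juba, we use the criterion of Kearns et al.~\cite{kmrrss94}. Given $k$, $n$ and
$\varepsilon,\delta\in(0,1)$, the learner must, with probability $1-\delta$, output
an {\em evaluator}: a circuit computing a distribution $E$ with
$KL(P\|E)<\varepsilon$, where $P$ is the distribution of $n$ ordinary outputs. We
change only the access to the source.

\begin{definition}[Phase access]
Let $K=M_0+iM_1$. A learner with {\em phase access} is a classical algorithm that,
after each application of $U$, may apply a power of $K$ and may choose whether to
measure $\{M_0,M_1\}$. A {\em restart} begins a new run from $\psi_0$. Running time
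counts both computation and steps of the generator.
\end{definition}

If the measurement reads one qubit, $K$ is the usual phase gate on that qubit. It
has no effect on ordinary observation. We write $g_0=U$, $g_1=KU$, and
$g_w=g_{w_L}\cdots g_{w_1}$ for a word $w$ of length $L$. A {\em $p$-random word}
has length $L\geq0$ with probability $p(1-p)^L$, and independent uniform letters.

The earlier algorithms that we know of restrict the source or use stronger access.
Spectral methods for hidden Markov models~\cite{mr06,hkz} and for finitely
correlated quantum states~\cite{fglrw} need a lower bound on a singular value. Liu
and Moitra~\cite{lm25} learn any low-rank distribution from conditional samples,
which here would mean postselecting on exponentially unlikely histories. If the
outcomes are delivered as unmeasured qubits, the polynomial-time tomography of
Cramer et al.~\cite{cramer} applies, but it acts coherently on about $\log k$ of
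them at once. Qiu~\cite{qiu} learns quantum automata from an oracle that reveals the
hidden state vector. For systems seen through a small probe, Burgarth and
Yuasa~\cite{by12} characterize what is identifiable from exact data, and Chen,
Cotler and Huang~\cite{cch} give an efficient algorithm for generic Hamiltonians in
certain families with a constant number of parameters.

\section{Reduction to logarithmically many measurements}\label{reduction}
Among $k$ distinct binary strings, one is singled out by $\log k$ of its
coordinates: keep choosing a coordinate on which the remaining strings disagree,
and keep the minority. Wigderson and Yehudayoff~\cite{wy12} made this halving
argument stable under noise at a quasi-polynomial cost. We prove a noncommutative
counterpart.

The difficulty is that the smaller eigenspace of one observable need not be
preserved by the others, so there is no smaller system to recurse on. The gate
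supplies one, through the identity
\begin{equation}\label{bracket}
K^\dagger XK-KXK^\dagger=i[Z,X].
\end{equation}
It implies that the span of the observables $g_w^\dagger Zg_w$ is a Lie algebra. We
show that this span contains enough reflections that {\em do} preserve the
eigenspace to generate everything that happens inside it. Each halving then costs
two factors in a product.

For words of bounded length the span is only approximately closed under
commutators, and weak couplings may be present at every time scale. We explore with
random words, as Rivest and Schapire~\cite{rs94} did for permutation automata, but
we never wait for the walk to mix. A determinant inequality controls the size of
all coefficients however long the words are, and a seminorm records the failure of
closure through the recursion.

Call a contraction $a\in\bbM$ an {\em $n$-step operator} if
$\|[Y,a]\|\leq n\max_{1\leq t\leq n}\|[Y,Z_t]\|$ for all $Y\in\bbM$. By the Leibniz
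rule, this includes $(I\otimes f^\dagger)V_t\cdots V_1(I\otimes e)$ for every
experiment, every $t\leq n$ and every unit vector $f$. We obtain:

\begin{theorem}\label{degree}
Let $\eta,\delta\in(0,1)$, $r=2\lfloor\log k\rfloor$ and
$\Delta=k^{\log k}(n/\eta)\log(2/\delta)$. There are $N,B=\Delta^{O(1)}$ and
$p=\Delta^{-O(\log k)}$ such that the following holds for every $k$-state Quantum
Generator. Draw independent $p$-random words $w_1,\ldots,w_N$. Put
$O_i=g_{w_i}^\dagger Zg_{w_i}$ for $i\leq N$, and $O_i=I$ for $N<i\leq 2N$. With
probability $1-\delta$, every $n$-step operator $a$ satisfies
\[
\left\|a-\bE_{{\bf i}}\left[c({\bf i})\,O_{i_1}\cdots O_{i_r}\right]\right\|\leq\eta
\]
for some function $c$ with $\bE|c({\bf i})|^2\leq B^2$, where ${\bf i}$ is uniform in
$\{1,\ldots,2N\}^r$.
\end{theorem}
Appendix~\ref{degree-proof} contains the proof.

\section{Quasi-polynomial learnability}\label{learning}
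By Theorem~\ref{degree}, the vectors $O_{i_1}\cdots O_{i_r}\sqrt\rho$ nearly span
every state that an $n$-step experiment can reach. If we know their inner products,
and the matrix entries of each $Z_t$ between them, then one diagonalization gives a
model. These numbers are correlations of order at most $2r+1$.

Two obstacles remain. Measuring $Z$ is not the same as multiplying by $Z$, but a
known identity~\cite{mf19} writes the latter as a combination of the measurement and
two phase shifts. Also, a product of the $O_i$ involves running the generator
backwards between factors. We extrapolate to backward evolution from forward runs by
linear programming. This magnifies errors by $\poly(k)$ for each factor, which we can
afford because there are only $O(\log k)$ factors.

\begin{theorem}\label{learn}
With phase access and restarts, $k$-state Quantum Generators are learnable under the
KL-divergence in time
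\[
k^{O(\log^2k)}\left(\frac n\varepsilon\log\frac2\delta\right)^{O(\log k)} .
\]
The runs are chosen nonadaptively, and each contains at most $4\log k+1$
measurements. With probability $1-\delta$, the learner also obtains a model of
dimension at most $k$ that predicts the final state of the apparatus in every
$n$-step experiment to within $\varepsilon$ in trace norm.
\end{theorem}

Juba's hard instances have $O(n)$ states. The same running time under ordinary
observation would therefore give a quasi-polynomial algorithm for noisy parities,
for which the algorithm of Blum, Kalai and Wasserman~\cite{bkw03} takes time
$2^{O(n/\log n)}$. Juba also points out that restarts may be unrealistic, and that
his hardness result does not depend on them. We can do without them too, if the goal
is to predict the future of the one system at hand.

\begin{theorem}\label{single}
There is a learner with phase access to a single run of any $k$-state Quantum
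Generator that stops within time $k^{O(\log^2k)}(n/\varepsilon\delta)^{O(\log k)}$
and outputs an evaluator $E$. With probability $1-\delta$ it satisfies
$KL(P\|E)<\varepsilon$, where $P$ is the distribution of the next $n$ ordinary
outputs from the state that the generator is then in.
\end{theorem}
These theorems are proved in Appendices~\ref{learn-proof} and~\ref{single-proof}.

\section{Necessity of the measurements and of the gate}\label{necessity}
A generator can store $\log k$ bits whose parity is invisible until all of them have
been read. It can also hide a sign at the end of a path of length $k$, along which
the state advances only when it is disturbed. A learner without the gate can disturb
the state only by measuring it. These examples give unconditional lower bounds.

\begin{theorem}\label{lower}
Let $\varepsilon=\delta=1/10$. For some $n=O(k^4)$, no learner with phase access and
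restarts learns all $k$-state Quantum Generators, in any amount of time, if either
\begin{enumerate}
\item[(a)] $k$ is a power of two and each run has fewer than $\log k$ measurements, or
\item[(b)] $k$ is even, $K$ is never used, and each run has at most $k/2$
measurements.
\end{enumerate}
\end{theorem}
See Appendix~\ref{lower-proof} for the proof. We do not know whether the time in
Theorem~\ref{learn} can be made polynomial, or whether a learner that measures often
can do without the gate.

\appendix

\section{Proof of the reduction}\label{degree-proof}
We write $\Ad_u(Y)=uYu^\dagger$, $\ad_X(Y)=[X,Y]$ and $\Lm_X(Y)=XY$; these are
operators on the Hilbert space $\bbM$. The {\em weight} of a linear combination is
the sum of the absolute values of its coefficients. An empty product is $I$. We use
three standard facts about a positive semidefinite operator $R$ in dimension $d$.
\begin{enumerate}
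\item[(F1)] $xx^\dagger\preceq s^2R$ if and only if $x=\sqrt R\,b$ for some
$\|b\|\leq s$. If $R=\bE\beta\beta^\dagger$ for a random vector $\beta$, then by the
polar decomposition, $\sqrt R\,b=\bE[c\beta]$ for a random variable $c$ with
$\bE|c|^2\leq\|b\|^2$.
\item[(F2)] $\|[X,\sqrt R]\|_F^2\leq\|X\|_F\|[X,R]\|_F$ for every $X$. In an
eigenbasis of $R$, this follows from $(\sqrt s-\sqrt t)^2\leq|s-t|$ and
Cauchy--Schwarz.
\item[(F3)] Suppose $R=\bE\beta\beta^\dagger$ with $\|\beta\|\leq d$, and take
$N=\poly(d/\zeta)\log(2/\delta)$ independent samples $\beta_i$. With probability
$1-\delta$, every $\sqrt R\,b$ is within $\zeta\|b\|$ of some
$\frac1N\sum c_i\beta_i$ with $\frac1N\sum|c_i|^2\leq\|b\|^2$. This follows from
Hoeffding's inequality for the entries of the empirical matrix $\tilde R$, the
inequality $\|\sqrt R-\sqrt{\tilde R}\|\leq\|R-\tilde R\|^{1/2}$, and (F1).
\end{enumerate}

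Our first lemma plays the part of Kac's bound on mean recurrence times. Its first
conclusion does not depend on $p$.

\begin{lemma}\label{kac}
Let $\Gamma_1,\ldots,\Gamma_m$ be unitaries in dimension $d$, let $A\succeq0$, and let
$R=\bE\,\Gamma_wA\Gamma_w^\dagger$ for a $p$-random word $w$ over $m$ letters, where
$0<p<1$. Then $A\preceq dR$, and $\|[\Gamma_i,R]\|_F\leq\sqrt{2mp}\,\|A\|_F$ for each
$i$.
\end{lemma}
\begin{proof}
Let $T(X)=\frac1m\sum_i\Gamma_iX\Gamma_i^\dagger$, so that $R=pA+(1-p)T(R)$. For the
first assertion we may assume, by linearity, that $A=\beta\beta^\dagger\neq0$. We may
also restrict to the span of the $\Gamma_w\beta$, which is invariant and on which $R$
is invertible. Concavity of $\log\det$ gives $\det T(R)\geq\det R$. Hence
\[
1-p\,\beta^\dagger R^{-1}\beta=\frac{\det(R-p\beta\beta^\dagger)}{\det R}
\geq(1-p)^d\geq1-pd ,
\]
so $\beta\beta^\dagger\preceq dR$. For the second assertion,
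\[
\frac1m\sum_i\|\Gamma_iR\Gamma_i^\dagger-R\|_F^2=2\tr R(R-T(R))
=2p\tr R(A-T(R))\leq2p\|A\|_F^2 ,
\]
since $\tr R\,T(R)\geq0$ and $\|R\|_F\leq\|A\|_F$.
\end{proof}

\paragraph{Measuring the failure of closure:}
Fix any operator $\Lambda$ on $\bbM$ and any $\xi\in(0,1/2]$. Both are chosen at the
end, and none of our bounds depend on $\Lambda$. For unitary $u$ and arbitrary $X$,
put
\[
\ell(u)=\|[\Ad_u,\Lambda]\|,\qquad \nu(X)=\|[\ad_X,\Lambda]\| .
\]
Then $\nu$ is a seminorm, $\ell(u^\dagger)=\ell(u)$, and $\ell$ ignores scalar phases.
The Leibniz rule and $\|\ad_X\|\leq2\|X\|$ give
\begin{gather*}
\ell(uu')\leq\ell(u)+\ell(u'),\qquad \nu(uXu^\dagger)\leq\nu(X)+4\|X\|\ell(u),\\
\nu([X,Y])\leq4\|X\|\nu(Y)+4\|Y\|\nu(X).
\end{gather*}
If $\dot u=iH(t)u$ with $H(t)$ Hermitian and $u(0)=I$, then Duhamel's formula gives
$\ell(u(t))\leq\int_0^t\nu(H(s))\,ds$. For $v\geq\nu(Z)$, define the set of
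reflections
\[
\calR(v)=\{\pm uZu^\dagger:\ \ell(u)\leq v\}.
\]
Each $X\in\calR(v)$ has $\nu(X)\leq5v$, and hence $\ell(X)=\ell(e^{i\pi X/2})\leq8v$.
For a projection $\Pi$, let $\calR_\Pi(v)$ consist of the members of $\calR(v)$ that
commute with $\Pi$.

\paragraph{Shortening products:}
Say that $a$ is {\em $\tau$-generated} by a set $\calS$ if $\|[Y,a]\|\leq\tau$ for
every contraction $Y$ that satisfies $\|[Y,X]\|\leq\xi$ for all $X\in\calS$. The next
claim is a quantitative double commutant theorem.

\begin{claim}\label{short}
There is $n_0=O(k^4\log(k/\xi))$ with the following property. Let a contraction $a$
be $\tau$-generated by a nonempty $\calS\subseteq\calR(v)$. Then $a$ is within
$k^3\sqrt\tau$ of a combination, of weight at most $k$, of products of at most $n_0$
members of $\calR(\poly(k/\xi)v)$. Each of these members is itself a product of
members of $\calS$.
\end{claim}
\begin{proof}
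Choose a basis $X_1,\ldots,X_m\in\calS$ of the span of $\calS$ whose volume is at
least half the supremum (a barycentric spanner~\cite{ak04}). Then $m\leq k^2$, and by
Cramer's rule each member of $\calS$ is a combination of the $X_i$ of weight at most
$2k^2$.

The operators $D_i=(I-\Ad_{X_i})/2$ are orthogonal projections on $\bbM$. Apply
Lemma~\ref{kac} with $\Gamma_i=\Ad_{X_i}$, $A=\frac1m\sum_iD_i$ and a parameter $p_0$,
and call the resulting operator $D$. Then
\[
0\preceq D\preceq I,\qquad D_i\preceq k^4D,\qquad \|[D_i,D]\|\leq k^2\sqrt{p_0}.
\]
Moreover $I-D=\bE\,\Ad_F$, where $F=I$ with probability $1/2$, and otherwise
$F=X_wX_iX_w^\dagger$ for a uniform $i$ and a $p_0$-random word $w$.

Let $T=(I-D)^{2k^4}$. Since $x(1-x)^s\leq1/s$ on $[0,1]$, we have
$\|D_iT\|^2\leq k^4\|TDT\|\leq1/4$. The identity
\[
D_iT^{j+1}=(D_iT)(D_iT^j)+D_i[D_i,T]T^j
\]
now gives, by induction, $\|D_iT^j\|\leq2^{-j}+4k^6\sqrt{p_0}$.

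Put $n_0=2k^4j$. Let $g$ be a product of $n_0$ independent copies of $F$, where any
word $w$ longer than $p_0^{-2}$ is replaced by the empty word. A replacement occurs
with probability at most $n_0p_0$, and every factor is $I$ or lies in
$\calR(9v/p_0^2)$. If $Y$ is a contraction, then so is $Y'=\bE\,gYg^\dagger$, and for
$X\in\calS$,
\[
\|[Y',X]\|\leq4k^2\sqrt k\left(2^{-j}+4k^6\sqrt{p_0}\right)+4n_0p_0 .
\]
This is at most $\xi$ for suitable $j=O(\log(k/\xi))$ and $p_0=1/\poly(k/\xi)$.
Therefore $\|[Y',a]\|\leq\tau$.

Define $R$ on $\bbM$ by $R(Y)=\bE[g\tr(g^\dagger Y)]$. The $k^4$ entries of
$[\Lm_a,R]$ are the numbers
$\bE[(ag)_{ij}(g^\dagger)_{st}-g_{ij}(g^\dagger a)_{st}]$. These are also the entries
of $[a,Y']$ as $Y$ ranges over the matrix units. So $\|[\Lm_a,R]\|_F\leq k^2\tau$, and
(F2) gives $\|[\Lm_a,\sqrt R]\|\leq k^2\sqrt\tau$.

The factors of $g$ are Hermitian and $n_0$ is even, so $g$ is distributed as
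$h^\dagger h'$ for independent, identically distributed $h,h'$. For $Y\in\bbM$,
consider the kernel $(h,h')\mapsto\langle hY,h'\rangle$ as an operator on $L^2$ of
the distribution of $h$. It has rank at most $k^2$, trace $\langle Y,I\rangle$, and
squared Frobenius norm $\bE|\langle Y,g\rangle|^2=\langle Y,R(Y)\rangle$. Hence
$|\langle Y,I\rangle|^2\leq k^2\langle Y,R(Y)\rangle$, and by (F1), $I=\sqrt R\,b$ with
$\|b\|_F\leq k$. Thus $a=\Lm_a\sqrt R\,b$ is within $k^3\sqrt\tau$ of $\sqrt R(ab)$. By
(F1) again, the latter is $\bE[cg]$ with $\bE|c|\leq k$.
\end{proof}

\paragraph{Passing to an eigenspace:}
For the next two claims, fix a projection $\Pi$ and $X\in\calR_\Pi(v)$. Put
$P=(I+X)/2$ and $Q=I-P$. We first use the geometry of two reflections~\cite{halmos}
to produce reflections that commute with $X$.

\begin{claim}\label{round}
Let $X'\in\calR_\Pi(v)$, and write $XX'=e^{i\Phi}$ with the spectrum of $\Phi$ in
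$(-\pi,\pi]$. Let $h$ be a function on $[0,\pi]$ whose values and Lipschitz constant
are $O(1)$. Then $h(|\Phi|)P$ is within $O(\xi)$ of a combination, of weight $O(1)$,
of operators $TP$, where $T\in\calR_\Pi(O(k^2/\xi^2)v)$ commutes with $X$.
\end{claim}
\begin{proof}
Cut $[0,\pi]$ into intervals of length $\Theta(\xi)$. Each contains an open
subinterval of length $\Omega(\xi/k)$ with no eigenvalue of $|\Phi|$. For the midpoint
$c$ of such a subinterval, let $T_c=X\,\mathrm{sgn}(c-|\Phi|)$. Approximating $h$ by a
step function with jumps at these midpoints writes $h(|\Phi|)P$, to within $O(\xi)$,
as a combination of weight $O(1)$ of $XP$ and the $T_cP$. Conjugation by $X$ or by $X'$
inverts $W=XX'$, so $T_c$ commutes with $X$. It also commutes with $\Pi$.

It remains to obtain $T_c$ by rotating $X'$. Choose an odd, $2\pi$-periodic, twice
continuously differentiable real function $f$ with $|f''|=O(k^2/\xi^2)$, which on
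$[0,\pi]$ equals $\varphi/2$ below the subinterval and $(\varphi-\pi)/2$ above it.
Since $X'$ anticommutes with $f(\Phi)$,
\[
e^{if(\Phi)}X'e^{-if(\Phi)}=X'e^{-2if(\Phi)}=Xe^{i(\Phi-2f(\Phi))}=T_c .
\]
Write $f(\varphi)=\sum_{m\geq1}f_m\sin m\varphi$. Parseval's identity and
Cauchy--Schwarz give $\sum m|f_m|=O(k^2/\xi^2)$. Now
$2i\sin m\Phi=W^m-W^{-m}=[X,XW^m]$, and $XW^m$ is a conjugate of $X$ or $X'$ by a
product of $m-1$ of these reflections. Hence $\nu(\sin m\Phi)=O(mv)$, and
$\ell(e^{if(\Phi)})\leq\nu(f(\Phi))=O(k^2/\xi^2)v$.
\end{proof}

\begin{claim}\label{corner}
Let $X_1,\ldots,X_q\in\calR_\Pi(v)$ with $q\leq n_0$. For a suitable
$v'=\poly(k/\xi)v$, let $\calS$ be the set of members of $\calR_\Pi(v')$ that commute
with $X$. Then $X_q\cdots X_1P$ is a combination, of weight $O(n_0)$, of products $ya$.
Here $y\in\{I\}\cup\calR(v')$, and $a=PaP$ is a contraction that is
$O(n_0^3\xi)$-generated by $\calS$.
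\end{claim}
\begin{proof}
Let $H(t)=\frac\pi2X_{\lceil t\rceil}$ for $0<t\leq q$, and solve $\dot g=iHg$ with
$g(0)=I$. Then $g(q)=i^qX_q\cdots X_1$. The parts $H_\pm=(H\pm XHX)/2$ respectively
commute and anticommute with $X$, and $\nu(H_\pm)=O(v)$. Let $\kappa(t,s)$ be the
unitary evolution under $H_+$ from time $s$ to time $t$. It commutes with $X$ and
$\Pi$, and $\ell(\kappa(t,s))=O(n_0v)$. Consequently
\[
y(t,s)=\kappa(t,s)H_-(s)\kappa(t,s)^\dagger
\]
is $\pi/4$ times a difference of two members of $\calR_\Pi(O(n_0)v)$.

Put $\alpha=PgP$ and $\beta=QgP$. As in the projection method~\cite{zwanzig}, we
eliminate $\beta$ from the equations $\dot\alpha=iH_+\alpha+iH_-\beta$ and
$\dot\beta=iH_+\beta+iH_-\alpha$:
\begin{align}
\beta(t)&=i\int_0^ty(t,s)\kappa(t,s)\alpha(s)\,ds,\label{beta}\\
\dot\alpha(t)&=iH_+(t)\alpha(t)-\int_0^tH_-(t)y(t,s)\kappa(t,s)\alpha(s)\,ds.
\label{alpha}
\end{align}
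By (\ref{beta}), $g(q)P=\alpha(q)+\beta(q)$ has the required form, with
$a=\kappa(q,s)\alpha(s)$ for $0\leq s\leq q$. (In finite dimension, Carath\'eodory's
theorem replaces the integral by a finite combination of the same weight.) We must
show that these $a$ are generated by $\calS$.

Let $Y$ be a contraction that commutes with each member of $\calS$ to within $\xi$,
and put $Y_P=PYP$. Then $Y_P$ has the same property. Since $X\in\calS$, we have
$\|[Y-Y_P,a]\|=O(\xi)$, so it suffices to bound $[Y_P,a]$.

Apply Claim~\ref{round} with $X'=X_{\lceil t\rceil}$. Since
$H_+P=\frac\pi2\cos(|\Phi|)P$, we get
\[
\|[Y_P,H_+]\|=O(\xi),\qquad\mbox{and hence}\qquad\|[Y_P,\kappa(t,s)]\|=O(n_0\xi).
\]
Next, for $j=0,1,2,3$, let $z_j=H_-(t)+e^{ij\pi X/4}y(t,s)e^{-ij\pi X/4}$. This
Hermitian matrix anticommutes with $X$, commutes with $\Pi$, and has $\|z_j\|\leq\pi$
and $\nu(z_j)=O(n_0v)$. So $X'=e^{-iz_j/2}Xe^{iz_j/2}=Xe^{iz_j}$ lies in
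$\calR_\Pi(O(n_0)v)$, and for this $X'$ we have $|\Phi|=|z_j|$. Claim~\ref{round}, with
$O(n_0)v$ in place of $v$, gives $\|[Y_P,z_j^2]\|=O(\xi)$. Because
$Pz_jQ=PH_-(t)Q+i^jPy(t,s)Q$, polarization gives
\[
H_-(t)y(t,s)P=\frac14\sum_{j=0}^3i^jz_j^2P,\qquad\mbox{so}\qquad
\|[Y_P,H_-(t)y(t,s)]\|=O(\xi).
\]

It follows that $\alpha_1=[Y_P,\alpha]$ satisfies (\ref{alpha}) with an extra forcing
term $F(t)$ of norm $O(n_0^2\xi)$, and with $\alpha_1(0)=0$. Define $\beta_1$ from
$\alpha_1$ by (\ref{beta}). Then $x=\alpha_1+\beta_1$ solves $\dot x=iHx+F$ with
$x(0)=0$. The unforced evolution is unitary, so
$\|\alpha_1\|=\|Px\|\leq\int\|F\|=O(n_0^3\xi)$. Together with the bound for $\kappa$,
this proves the claim.
\end{proof}

\paragraph{Halving:}
We can now recurse on the rank.

\begin{claim}\label{halve}
There are $\omega=\poly(k,n_0)$ and $\gamma=\poly(k/\xi)$ with the following property.
Let $\Pi$ be a projection of rank less than $2^{j+1}$, and let $g$ be a product of at
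most $n_0$ members of $\calR_\Pi(v)$. Then $\|g\Pi-m\Pi\|\leq\omega^j\sqrt\xi$, where
$m$ is a combination, of weight at most $\omega^j$, of products of at most $2j$
members of $\calR(\gamma^jv)$.
\end{claim}
\begin{proof}
If $j=0$, then $g\Pi=\pm\Pi$. Otherwise write $g=\pm X_q\cdots X_1$, choosing the sign
of each $X_t$ so that $\Pi_t=P_t\Pi$, where $P_t=(I-X_t)/2$, has at most half the rank
of $\Pi$. We have
\[
X_q\cdots X_1=I-2\sum_{t=1}^qX_q\cdots X_{t+1}P_t .
\]
Apply Claim~\ref{corner}, with $X=-X_t$, to the $t$th term, and then apply
Claim~\ref{short} to each resulting $a=aP_t$. For some $\omega_0=\poly(k,n_0)$ and
$\gamma=\poly(k/\xi)$, this writes $g\Pi$, to within $\omega_0\sqrt\xi$, as $\pm\Pi$
plus a combination of weight at most $\omega_0$ of terms $yg'\Pi_t$. Here
$y\in\{I\}\cup\calR(\gamma v)$, and $g'$ is a product of at most $n_0$ members of
$\calR(\gamma v)$. These members commute with $\Pi$ and $X_t$, and therefore with
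$\Pi_t$.

By induction, replace $g'\Pi_t$ by $m'\Pi_t$. The term becomes
$y\,m'\,\frac12(I-X_t)\,\Pi$, which adds at most two factors to each product in $m'$.
The total weight is at most $1+\omega_0\omega^{j-1}$, and the total error is at most
$\omega_0(1+\omega^{j-1})\sqrt\xi$. So $\omega=2\omega_0$ suffices.
\end{proof}

\begin{proofof}{Theorem~\ref{degree}}
Let $R=\bE\beta\beta^\dagger$ for the random vector $\beta=g_w^\dagger Zg_w\in\bbM$,
where $w$ is $p$-random, and take $\Lambda=\sqrt R$. Reversing $w$ does not change its
distribution, so Lemma~\ref{kac} applies to the unitaries $\Ad_{g_0^\dagger}$ and
$\Ad_{g_1^\dagger}$. With (F1) and (F2) it gives
\[
Z=\Lambda b\ \mbox{ with }\ \|b\|_F\leq k,\qquad\ell(U),\ \ell(KU)\leq2kp^{1/4}.
\]
Hence $\ell(K)\leq4kp^{1/4}$, and (\ref{bracket}) gives $\nu(Z)\leq v$ for
$v=8kp^{1/4}$. Also $Z_1,\ldots,Z_n\in\calR(nv)$.

An $n$-step operator $a$ is $n\xi$-generated by $\{Z_1,\ldots,Z_n\}$. Apply
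Claim~\ref{short}, and then Claim~\ref{halve} with $\Pi=I$ and
$j=\lfloor\log k\rfloor$. We find that $a$ is within $(k^3\sqrt n+B_0)\sqrt\xi$ of a
combination, of weight at most $B_0=k\omega^j$, of products of at most $r$ members of
$\calR(v^*)$, where $v^*=(k/\xi)^{O(\log k)}nv$.

Take $\xi=\Delta^{-C}$ with $C\geq2$. Then $B_0=(kC\log\Delta)^{O(\log k)}$, which is
at most $\Delta^{O(\log C)}$ because $\log k\leq\sqrt{\log\Delta}$. For a large enough
constant $C$, the error is therefore at most $\eta/2$. Let $\zeta=\eta/(8rkB_0)$, and
choose $p=\Delta^{-O(\log k)}$ so that $v^*\leq\zeta$.

A member $\pm\Ad_u(\Lambda b)$ of $\calR(v^*)$ is within $k\zeta$ of
$\pm\Lambda(\Ad_ub)$. By (F3), with $N=\Delta^{O(1)}$ and with probability $1-\delta$,
every such member is within $2k\zeta$ of some $\bE_i[c(i)O_i]$ with
$\bE|c|^2\leq2k^2$, where $i$ is uniform in $\{1,\ldots,2N\}$. The identity has such an
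expression exactly. Pad each product to length $r$ with identities, and substitute
these expressions. The added error is at most $B_0((1+2k\zeta)^r-1)\leq\eta/2$, and
the coefficient function has $L^2$ norm at most $B=B_0(\sqrt2k)^r=\Delta^{O(1)}$.
\end{proofof}

\section{Proof of quasi-polynomial learnability}\label{learn-proof}
Let $\eta$ be a small constant multiple of $\varepsilon^2/(kn^3)$. Draw the words of
Theorem~\ref{degree}, with failure probability $\delta/4$, and keep its notation. With
probability $1-\delta/8$ they all have length at most some $L=\Delta^{O(\log k)}$,
which we take to be at least $n$. Put $\theta=(\eta/B)^2$. We will estimate the
numbers
\begin{equation}\label{moments}
\tr(O_{\bf i}^\dagger O_{\bf j}\,\rho)\qquad\mbox{and}\qquad
\tr(O_{\bf i}^\dagger Z_tO_{\bf j}\,\rho)
\end{equation}
to within $\eta\theta$, where $O_{\bf i}=O_{i_1}\cdots O_{i_r}$. For later use, we allow
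$\rho$ to be any density matrix.

\paragraph{Forward correlations:}
Write $\Gamma_w=\Ad_{g_w}$. For operators $T_1,\ldots,T_s$ on $\bbM$, let
\[
\mu(T_1,\ldots,T_s)=\tr\left(\Lm_ZT_s\cdots\Lm_ZT_1(\rho)\right).
\]
Call this a {\em forward correlation} if each $T_j$ is $\Gamma_w$ for some word $w$. By
(\ref{bracket}),
\[
ZY=M_0YM_0-M_1YM_1+\frac1{2i}\left(K^\dagger YK-KYK^\dagger\right).
\]
So one run gives an unbiased estimate of a forward correlation, as in~\cite{mf19}.
Wait one step, and then apply the words in turn. After each word, with probability
$1/2$ measure and record $2(-1)^x$, where $x$ is the outcome. With probability $1/4$
apply $K^3=K^\dagger$ and record $-2i$, and with probability $1/4$ apply $K$ and record
$2i$. The product of the records has mean $\mu$ and modulus $2^s$, and the run has at
most $s$ measurements.

\paragraph{Removing the inverses:}
After deleting identities, each number in (\ref{moments}) has the form
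$\tr(X_s\cdots X_1\rho)$, where $s\leq2r+1$ and $X_j=g_{h_j}^\dagger Zg_{h_j}$ for a
known word $h_j$ of length at most $L$. This equals $\mu(T_1,\ldots,T_s)$ with
$T_j=\Gamma_{h_j}\Gamma_{h_{j-1}}^{-1}$, where $h_0$ is empty.

\begin{claim}\label{inverse}
For $\zeta\in(0,1)$, one can sample $N'=\poly(k/\zeta)\log(2/\delta)$ words $u_i$, of
length $\poly(k,L,1/\zeta,\log(2/\delta))$, so that the following holds with
probability $1-\delta/8$. Let $h$ be any word of length at most $L$, and let $f$ be any
linear functional with $|f(T)|\leq k\|T\|$. Given all $f(\Gamma_{u_j})$ and
$f(\Gamma_{u_j}\Gamma_h\Gamma_{u_i})$ to within $\sigma\geq\zeta$, a linear program
finds $f(\Gamma_h^{-1})$ to within $O(k^4\sigma)$.
\end{claim}
\begin{proof}
Left multiplication by $\Gamma_0$ and $\Gamma_1$ is unitary on the $k^4$-dimensional
space of operators on $\bbM$. Apply Lemma~\ref{kac} there, with parameter $p'$ and with
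$A=\beta\beta^\dagger$ for $\beta$ the identity operator. By (F1), $\beta=\sqrt R\,b$
with $\|b\|_F\leq k^2$. By (F2), $\Gamma_h^{-1}$ is within $L\,\poly(k)(p')^{1/4}$ of
$\sqrt R(\Gamma_h^{-1}b)$. Take $p'=1/\poly(kL/\zeta)$ and let the $u_i$ be
$p'$-random. By (F3), with the stated probability they have the stated lengths, and
for every $h$ there is a vector $a$ with
\[
\Big\|\Gamma_h^{-1}-\sum_ia_i\Gamma_{u_i}\Big\|\leq\zeta,\qquad\sum_i|a_i|\leq k^2 .
\]
We may take $a$ real, since every $\Gamma_w$ is real in a basis of Hermitian matrices.

Let $\tilde f$ denote the given values. Find a real vector $c$ with
$\sum|c_i|\leq k^2$ that minimizes the largest absolute real or imaginary part of
\[
\sum_ic_i\tilde f(\Gamma_{u_j}\Gamma_h\Gamma_{u_i})-\tilde f(\Gamma_{u_j}),
\qquad j=1,\ldots,N'.
\]
The choice $c=a$ achieves $O(k^2\sigma)$. So the residuals of the minimizer are
$O(k^2\sigma)$, and they remain so with $f$ in place of $\tilde f$. Therefore
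\[
\sum_ic_i\tilde f(\Gamma_{u_i})\approx\sum_ic_if(\Gamma_h^{-1}\Gamma_h\Gamma_{u_i})
\approx\sum_{i,j}a_jc_if(\Gamma_{u_j}\Gamma_h\Gamma_{u_i})
\approx\sum_ja_jf(\Gamma_{u_j})\approx f(\Gamma_h^{-1}),
\]
with error $O(k^4\sigma)$ at each step. We output the leftmost sum.
\end{proof}

Apply the claim to one argument of $\mu$ at a time, with
$f(T)=\mu(\ldots,\Gamma_{h_j}T,\ldots)$ and $h=h_{j-1}$. The other arguments are
unitary on $\bbM$, so $|f(T)|\leq\sqrt k\,\|T\|$. Each number in (\ref{moments}) is
thus computed from at most $(2N'^2)^{2r+1}$ forward correlations, whose list depends
only on the sampled words. If these are known to within $\zeta$, the final error is
$k^{O(\log k)}\zeta$. This is at most $\eta\theta$ for some $\zeta=\Delta^{-O(1)}$. In
all there are $\Delta^{O(\log k)}$ forward correlations. By Hoeffding's inequality,
$\Delta^{O(1)}$ runs for each give this accuracy with probability $1-\delta/2$.

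\paragraph{Construction of the model:}
Give functions of ${\bf i}$ the inner product $\bE\,\overline{c({\bf i})}c'({\bf i})$,
and define $Fc=\bE[c({\bf i})O_{\bf i}]\sqrt\rho\in\bbM$. The numbers (\ref{moments})
are the kernels of $F^\dagger F$ and $F^\dagger Z_tF$. Our estimates, once symmetrized,
therefore give Hermitian $G$ and $G_t$ within $\eta\theta$ of these operators in norm.
Let $c_0$ be $2^r$ times the indicator that all of $i_1,\ldots,i_r$ exceed $N$. Then
$Fc_0=\sqrt\rho$ and $\|c_0\|\leq B$.

Let $\Sigma$ be the diagonal matrix of the eigenvalues of $G$ that are at least
$\theta$, and let the columns of $V$ be corresponding orthonormal eigenvectors. As in
thresholded subspace diagonalization~\cite{eln22}, we output
\[
A_t=\Sigma^{-1/2}V^\dagger G_tV\Sigma^{-1/2},\qquad\phi=\Sigma^{-1/2}V^\dagger Gc_0 .
\]

\paragraph{Correctness:}
The map $J_1=FV\Sigma^{-1/2}$ satisfies
\[
\|J_1^\dagger J_1-I\|\leq\eta,\qquad\|A_t-J_1^\dagger Z_tJ_1\|\leq\eta,\qquad
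\|\phi-J_1^\dagger\sqrt\rho\|\leq\eta .
\]
The last two bounds hold, with $O(\eta)$, for the isometry
$J=J_1(J_1^\dagger J_1)^{-1/2}$. Its range lies in $\bbM\sqrt\rho$, so the model has
dimension at most $k$ when $\rho$ is pure.

If $\|c\|\leq B$, then $\|F(I-VV^\dagger)c\|_F^2\leq(\theta+\eta\theta)B^2\leq2\eta^2$,
and $FVV^\dagger c$ is in the range of $J$. By Theorem~\ref{degree}, $a\sqrt\rho$ is
therefore within $3\eta$ of that range for every $n$-step operator $a$.

Fix an experiment. Let $\Psi_t=V_t\cdots V_1(\sqrt\rho\otimes e)$, and let
$\hat\Psi_t$ be the corresponding vector for the model. Contracting $\Psi_t$ with any
unit vector of the apparatus gives such an $a\sqrt\rho$. Hence
$(I-JJ^\dagger)\Psi_t$ has at most $k^2$ Schmidt coefficients, each at most $3\eta$,
and its norm is at most $3k\eta$. The model's $t$th step is within $O(\eta)$ of the
contraction $J^\dagger V_tJ$. So $\|\hat\Psi_t\|=O(1)$, and
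\[
\|J^\dagger\Psi_t-\hat\Psi_t\|\leq\|J^\dagger\Psi_{t-1}-\hat\Psi_{t-1}\|+O(k\eta).
\]
Thus $\|\Psi_t-J\hat\Psi_t\|=O(nk\eta)$ for all $t\leq n$, and the reduced states of the
apparatus differ by $O(nk\eta)\leq\varepsilon$ in trace norm.

\paragraph{The evaluator:}
For ordinary observation, the model assigns to $x\in\{0,1\}^t$ the number
\[
\tilde P(x)=\left\|\frac{I+(-1)^{x_t}A_t}2\cdots\frac{I+(-1)^{x_1}A_1}2\,\phi\right\|^2 .
\]
Following Juba~\cite{juba}, we keep the conditional probabilities away from zero.

\begin{claim}\label{clip}
Suppose $\tilde P\geq0$ and $\sum_{x\in\{0,1\}^t}|P(x)-\tilde P(x)|\leq\sigma\leq1/4$
for $0\leq t\leq n$. Let $E(1|x)$ be the point of $[\sqrt\sigma,1-\sqrt\sigma]$ nearest
to $\tilde P(x1)/\tilde P(x)$, reading the ratio as $1/2$ if $\tilde P(x)=0$. Then
$KL(P\|E)\leq16n\sqrt\sigma$.
\end{claim}
\begin{proof}
Let $c=P(1|x)$, let $q=E(1|x)$, and let $q_0$ be the ratio truncated to $[0,1]$. From
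$\tilde P(x)|c-q_0|\leq|c\tilde P(x)-\tilde P(x1)|$ we get
\[
P(x)|c-q_0|\leq2|P(x)-\tilde P(x)|+|P(x1)-\tilde P(x1)|,
\]
so $\bE_P|c-q_0|\leq3\sigma$ at each step. The divergence at $x$ is at most
$(c-q)^2/(q(1-q))\leq4(|c-q_0|+\sigma)/\sqrt\sigma$. Now sum by the chain rule.
\end{proof}

Here $\sigma=O(nk\eta)$, so our choice of $\eta$ gives $KL(P\|E)<\varepsilon$. The
number and length of the runs, and the sizes of all matrices and linear programs, are
$\Delta^{O(\log k)}$; the learner gives up if a sampled word is too long. Finite
precision suffices, since the linear programs may have rational data and a computed
eigendecomposition is close to an exact one of a nearby $G$. Each run has at most
$2r+1\leq4\log k+1$ measurements. This proves Theorem~\ref{learn}.

\section{Proof of learnability from a single run}\label{single-proof}
Let $\tau$ be a small constant multiple of $(\varepsilon\delta/n)^4$, and put
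$\lambda=\tau^4/k$ and $m=\lceil\tau^{-2}\ln(2/\lambda)\rceil$. Write $P_\chi$ for the
distribution of $mn$ ordinary outputs from a state $\chi$.

Sample the words of Appendix~\ref{learn-proof} for horizon $mn$, divergence
$(\lambda\tau)^2$ and failure probability $\tau$. They determine a list of $q$ forward
correlations and an accuracy $\zeta$. The conditions we imposed on these words do not
involve the state. When they hold, $\zeta$-accurate correlations for {\em any} initial
density matrix $\chi$ yield an evaluator $Q$ within $\lambda\tau$ of $P_\chi$ in total
variation, by Pinsker's inequality. This is so even if $\chi$ depends on the words.

\paragraph{Learning the average state:}
Proceed in epochs. In each, choose one of the $q$ correlations uniformly and run its
estimator, without restarting. Let $\psi_j$ be the state at the start of epoch $j$, and
let $\chi_s=\frac1s\sum_{j\leq s}\psi_j\psi_j^\dagger$. Stop after $s$ epochs, where
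$s$ is chosen in advance, uniformly from $\{S,\ldots,2S-1\}$.

Estimate each correlation by $q/s$ times the sum of the results obtained for it. This
differs from its value for $\chi_s$ by an average of $s$ martingale differences of
modulus $q\,\poly(k)$. By Chebyshev's inequality, some
$S=\poly(q,k,1/\zeta,1/\tau)$ makes all the estimates $\zeta$-accurate with probability
$1-\tau$. We also take $S\geq1/\lambda\geq k$. We obtain $Q$ within $\lambda\tau$ of
$P_{\chi_s}$.

\paragraph{Comparison with the current state:}
Let $\Pi_s$ project onto the eigenspaces of $\chi_s$ with eigenvalue below $\lambda$,
and put $C_s=I+s\chi_s$. Since $C_{s+1}\preceq2I+s\chi_s$, operator monotonicity gives
$C_{s+1}^{-1/2}\succeq\Pi_s/(2\sqrt{\lambda S})$. By concavity of $\tr\sqrt{\cdot}$,
\[
\tr\sqrt{C_{s+1}}-\tr\sqrt{C_s}\geq\frac12\psi_{s+1}^\dagger C_{s+1}^{-1/2}\psi_{s+1}
\geq\frac{\|\Pi_s\psi_{s+1}\|^2}{4\sqrt{\lambda S}} .
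\]
Imagine the run continued for $2S$ epochs, and sum over $s$. Since
$\tr\sqrt{C_{2S}}\leq\sqrt{3kS}$, the mean of $\|\Pi_s\psi_{s+1}\|^2$ is at most
$7\sqrt{k\lambda}=7\tau^2$. So with probability $1-7\tau$, the current state
$\psi=\psi_{s+1}$ has $\|\Pi_s\psi\|^2\leq\tau$. Its other component $\psi'$ satisfies
$\psi'\psi'^\dagger\preceq\chi_s/\lambda$. Hence every event $A$ has
\[
P_\psi(A)\leq\frac2\lambda P_{\chi_s}(A)+2\tau\leq\frac2\lambda Q(A)+4\tau .
\]

\paragraph{Merging the predictions:}
We finish with a standard merging argument (cf.~\cite{bd62}). Choose $j$ uniformly from
$\{0,\ldots,m-1\}$ and observe $j$ blocks of $n$ ordinary outputs. Let $d(P_1,P_2)$ be
the total variation distance between the conditional distributions of the next block
under $P_1$ and $P_2$.

Choose a distribution $P'$ with $\min(P_\psi,2Q/\lambda)\leq P'\leq2Q/\lambda$. It is
within $4\tau$ of $P_\psi$, and $KL(P'\|Q)\leq\ln(2/\lambda)$. The chain rule and
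Pinsker's inequality give $\bE_{P'}\,d(P',Q)\leq\sqrt{\ln(2/\lambda)/(2m)}\leq\tau$.
The mean distance between conditional distributions is at most twice the distance
between the joint ones, so $\bE_{P_\psi}d(P_\psi,P')\leq8\tau$. Altogether,
$\bE_{P_\psi}d(P_\psi,Q)\leq13\tau$.

By Markov's inequality, $d(P_\psi,Q)\leq\sqrt\tau$ except with probability
$13\sqrt\tau$. Applying Claim~\ref{clip} to the conditional distribution under $Q$
gives an evaluator with divergence $O(n\tau^{1/4})<\varepsilon$. The total failure
probability is $O(\sqrt\tau)\leq\delta$, and Theorem~\ref{single} follows.

\section{Proof of the lower bounds}\label{lower-proof}
In each case we give two generators that look identical to the learner, but whose
ordinary outputs are at total variation distance at least $9/10$. By Pinsker's
inequality, no evaluator is within divergence $1/10$ of both.

\paragraph{With the gate:}
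Let $k=2^m$. Let $U$ shift $m$ qubits cyclically, and let the measurement read the
first qubit. Start from the uniform superposition of the strings of even parity, or of
those of odd parity. Since $U$ permutes the basis and $K,M_0,M_1$ are diagonal, each
run reads coordinates of one random string of the given parity. Fewer than $m$
coordinates, even if chosen adaptively, have the same distribution in both cases. But
$m$ ordinary outputs reveal the parity.

\paragraph{Without the gate:}
Let $k$ be even, and take an orthonormal basis $e_1,\ldots,e_k$. Let $Z$ exchange
$e_{2j-1}$ with $e_{2j}$ for each $j$, and let $M_0,M_1$ be its eigenprojections. Let
$U_\pm$ fix $e_1$, exchange $e_{2j}$ with $e_{2j+1}$ for $j<k/2$, and send $e_k$ to
$\pm e_k$. Start from $e_1$. After $j<k/2$ measurements and any amount of waiting, the
state is supported on $e_1,\ldots,e_{2j+1}$. So the sign has no effect on the first
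$k/2$ outcomes.

Since $U_\pm^2=I$, ordinary observation alternately measures $Z$ and $U_\pm ZU_\pm$.
Write their product as $e^{i\Phi}$. The matrix $\cos\Phi$ commutes with both. On its
eigenspace for $\cos\varphi$, each outcome repeats the previous one independently with
probability $(1+\cos\varphi)/2$. Now $ZU_\pm$ is a signed $k$-cycle with
$(ZU_\pm)^k=\pm I$, and $e^{i\Phi}=(ZU_\pm)^2$. Thus $\varphi$ is an even multiple of
$2\pi/k$ for one sign and an odd multiple for the other. The two sets of repetition
probabilities are $\Omega(1/k^2)$ apart, so by Hoeffding's inequality $O(k^4)$ ordinary
outputs determine the sign with probability $0.95$. This proves Theorem~\ref{lower}.

\end{document}
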